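# Minimax Regret and Adaptive Algorithm for High-Dimensional Contextual Linear Bandit with Arbitrary Feature Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed contextual bandit with an $s$-sparse linear reward in dimension $d$, horizon $T$ and margin parameter $\alpha$. Li, Yang and Narisetty (2021) obtained regret of order $T^{(1-\alpha)/2}$, up to logarithms, under an anti-concentration condition. Their bounds match only when $s$, $K$ and the smallest sparse eigenvalue $\phi^2$ of the optimal arm are constants. We drop anti-concentration and find the minimax regret for every $K$ and for arbitrarily small $\phi$, including $\phi=0$. Suppose that $\alpha\in[0,1]$, some arm is well conditioned, $s^4\log d\lesssim T\le d$ and $s\le d^{1/20}$. With $\bar T=T/(s\log d)$, the minimax regret is

$$
s\log d\cdot\min\Big\{\phi^{-1-\alpha}\bar T^{\frac{1-\alpha}{2}},\ \ K^{\frac12}\phi^{-\frac\alpha2}\bar T^{\frac{2-\alpha}{4}},\ \ \bar T^{\frac{2}{3+\alpha}},\ \ (K\bar T)^{\frac{2}{4+\alpha}}\Big\},
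$$

up to constants for fixed $s$ and up to one logarithmic factor in general. A single algorithm attains all four rates up to logarithms. It has no forced sampling schedule and does not know the margin or eigenvalue parameters.

## 1. Introduction

A recommendation platform or a clinic may record far more variables about each user than it has users. When decisions are made sequentially and only a few variables matter, the task is a sparse linear contextual bandit (Bastani and Bayati, 2020). In each of $T$ rounds, the learner sees $K$ feature vectors in $\mathbb R^d$, selects one, and receives a noisy linear reward with an $s$-sparse coefficient vector.

We focus on the regime $T\le d$. Li et al. (2021) described its difficulty through a margin parameter $\alpha$. For $\alpha<1$, they proved a lower bound of order $(\log d)^{(1+\alpha)/2}T^{(1-\alpha)/2}$ and an upper bound of order

$$
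\big(s^2\phi^{-4}\log d\big)^{\frac{1+\alpha}{2}}T^{\frac{1-\alpha}{2}}+K^2s^2\log d. \tag{1}
$$

At $\alpha=1$, the first term has an extra factor $\log T$. Here $\phi^2$ is the smallest sparse eigenvalue of the second moment matrix of the *optimal* arm. It depends on the unknown parameter, and it can vanish even when every individual arm is well conditioned. Their lower bound does not involve $\phi$, $K$ or $s$, and (1) gives no guarantee when $\phi$ is small or $K$ is large.

On the theoretical side, we determine how the minimax regret depends on these quantities. The exponent $(1-\alpha)/2$ describes only one of four regimes. Within that regime, the power of $1/\phi$ in (1) can be halved, and so can the power of $s$ up to a logarithm. The $K^2$ term and the anti-concentration condition can both be removed. Two of the other regimes have exponents $(2-\alpha)/4$ and $2/(4+\alpha)$, which to our knowledge are new for this problem.

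On the methodological side, we give an algorithm that explores at a price set by a running bound on its own regret. Its running time is $K(dT)^{O(s)}$. Unlike the Lasso-based method of Li et al., it is therefore polynomial only for fixed $s$. Our contribution is statistical, and we report no experiments.

Section 2 gives the model, the assumptions and the lower bound. Section 3 presents the algorithm, the upper bounds and the comparison with earlier work. Complete proofs are in the appendices.

## 2. Problem Formulation

Let $K\ge2$, $T\ge4$ and $1\le s\le d$. In round $t$, the learner observes $\mathcal D_t=(X_{1,t},\dots,X_{K,t})$, drawn from a fixed unknown distribution independently of the history $\mathcal H_{t-1}$. Dependence across arms is arbitrary. The learner draws an arm $\hat a_t$ from a distribution $p_t$ determined by $(\mathcal H_{t-1},\mathcal D_t)$. With $x_t=X_{\hat a_t,t}$, the reward is

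$$Y_t=\langle x_t,\beta_*\rangle+\epsilon_t,\qquad \mathbb E[e^{u\epsilon_t}\mid\mathcal H_{t-1},\mathcal D_t,\hat a_t]\le e^{u^2/2}\quad(u\in\mathbb R).$$

Let $a_t^*$ be the best arm, with ties broken by index, and put $\Delta_t(a)=\langle X_{a_t^*,t}-X_{a,t},\beta_*\rangle$. The regret and the distribution function of the gap are

$$R_T=\mathbb E\sum_{t\le T}\Delta_t(\hat a_t),\qquad F(u)=P\Big(\min_{a\ne a_t^*}\Delta_t(a)\le u\Big).$$

The letters $c,C$ denote positive universal constants, with any dependence shown in a subscript. Division by zero gives $+\infty$.

### 2.1. Assumptions

Let $\mathbb S$ be the set of unit vectors with at most $2s$ nonzero entries. The smallest sparse eigenvalue of a matrix $A$ is $\rho(A)=\min_{v\in\mathbb S}v^\top Av$.

**Assumption 1 (On the true reward).**

(a) *Sparsity:* $\|\beta_*\|_0\le s$ and $\|\beta_*\|_1\le1$.

(b) *Margin:* $F(u)\le(u/\Delta_*)^\alpha$ for all $u>0$, where $\alpha\in[0,\infty)$ and $\Delta_*\in(0,1/2]$.

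**Assumption 2 (On the features).**

(a) *Boundedness:* $\|X_{a,t}\|_\infty\le1$.

(b) *Tails:* $P(|\langle X_{a,t},v\rangle|>u)\le2e^{-u^2/\Lambda}$ for all $a$, $u>0$ and $v\in\mathbb S$, where $\Lambda\ge8$ is fixed.

(c) *Sparse eigenvalues:* $\rho(\mathbb E[X_{a_t^*,t}X_{a_t^*,t}^\top])\ge\phi^2$. In addition, some possibly randomized rule $\pi=\pi(\mathcal D_t)$ satisfies $\rho(\mathbb E[X_{\pi,t}X_{\pi,t}^\top])\ge\lambda^2$. Here $0\le\phi\le\lambda\le1/2$.

The learner need not know $\pi$. The second part of (c) is automatic when $\lambda=\phi$, and all of (c) is vacuous when $\lambda=0$. The unit bounds on the features, parameter and noise are a normalization.

Throughout, set

$$L=s\log(dT),\qquad w=\min\{2s,\ \Lambda\log(2KT^2)\}.$$

Cauchy–Schwarz and a union bound give

$$P\Big(\max_a\langle X_{a,t},v\rangle^2>w\Big)\le T^{-2}\qquad(v\in\mathbb S). \tag{2}$$

This is the only use of Assumption 2(b) in the upper bounds. Without that assumption, they hold with $w=2s$.

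### 2.2. Regret Lower Bound

Let $R_T^*$ be the minimax regret over all instances satisfying Assumptions 1–2. For $h\in(0,1]$, define

$$
n(h)=\min\Big\{T,\frac{L}{\phi^2h^2}\Big\}\min\Big\{1,\Big(\frac h{\Delta_*}\Big)^{\alpha}\Big\},\qquad
B(h)=\min\Big\{h\,n(h),\ \sqrt{KL\,n(h)},\ \frac{L}{\lambda^2h^2}\Big\},
$$

and let $B^*=\sup_{0<h\le1}B(h)$.

Pulling the optimal arm reveals $\beta_*$ to accuracy $h$ after about $L/(\phi h)^2$ rounds. About $n(h)$ rounds with gap of order $h$ occur before then. The three terms of $B(h)$ are the costs of guessing in those rounds, of experimenting within them, and of following $\pi$ until accuracy $h$ is reached. The next theorem shows that one of these costs must be paid.

**Theorem 1.** *There is a universal $d_0$ with the following property. Let $s\ge2$ and $d\ge\max\{d_0,T,s^{20}\}$, and suppose that $\lambda\ge d^{-1/4}$ or $T\le d^{2/3}$. Then*

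$$R_T^*\ge c\sup_{0<h\le s^{-1/2}}B(h)\quad\text{for }\alpha\in[0,1],\qquad\qquad R_T^*\ge\frac{c_\alpha}{s}B^*\quad\text{for every }\alpha\ge0.$$

## 3. Priced-Design Algorithm for High-dimensional Linear Bandit

### 3.1. Estimation and Information

We use two finite sets.

- $\mathcal N$ consists of the $s$-sparse vectors of $\ell_1$-norm at most one whose entries are multiples of $1/(sT^2)$. Rounding $\beta_*$ toward zero gives $\beta^\circ\in\mathcal N$ with $\|\beta^\circ-\beta_*\|_1\le T^{-2}$. Counting gives $|\mathcal N|\le(3dsT^2)^s\le e^{3L}$.
- $\mathcal V\subset\mathbb S$ is a $1/T$-net of $\mathbb S$ in the $\ell_1$-norm. The volume bound on each support allows $|\mathcal V|\le(d(1+2T\sqrt{2s}))^{2s}\le e^{6L}$.

Put $H=12L$, so that $H\ge\log|\mathcal N|+\log|\mathcal V|+3\log T$.

Let $\hat\beta_t$ minimize $\sum_{i\le t}(Y_i-\langle x_i,\beta\rangle)^2$ over $\mathcal N$. Define a distribution on $\mathcal N$ and its mean by

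$$\omega_t(\beta)\propto\exp\Big(-\frac14\sum_{i<t}(Y_i-\langle x_i,\beta\rangle)^2\Big),\qquad\bar\beta_t=\sum_\beta\omega_t(\beta)\beta .$$

To measure information, let $\psi(x,v)=\min\{1,\langle x,v\rangle^2/w\}$ and set

$$\nu_t(v)\propto\exp\Big(-\sum_{i<t}\psi(x_i,v)\Big),\qquad I_t(a)=-\log\sum_{v\in\mathcal V}\nu_t(v)e^{-\psi(X_{a,t},v)}\in[0,1].$$

The distribution $\nu_t$ on $\mathcal V$ favors directions that have been poorly observed. The score $I_t(a)$ is large when arm $a$ covers those directions.

### 3.2. Priced-Design Algorithm

The algorithm runs in phases $m=0,1,\dots$. Phase $m$ has accuracy $h_m=2^{-m}$ and information target $J_m=128H4^m$.

**Algorithm 1.** The inputs are $s,T,w$. Start with $m=0$ and $\hat\beta=0$. In round $t$:

1. Form the candidate set $A_t=\{a:\langle X_{a,t},\hat\beta\rangle\ge\max_b\langle X_{b,t},\hat\beta\rangle-2h_m\}$. Call the round *ambiguous* if $|A_t|\ge2$.

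2. Let $N_t$ be $H$ plus the number of ambiguous rounds of the current phase up to and including $t$. Set
$$U_t=\min\{h_mN_t,\sqrt{KHN_t}\},\qquad\gamma_t=\sqrt{KN_t/H},\qquad\mu_t=U_t/J_m.$$

3. Let $\bar a_t$ maximize $\langle X_{a,t},\bar\beta_t\rangle$ over $A_t$, and put $\hat\Delta_t(a)=\langle X_{\bar a_t,t}-X_{a,t},\bar\beta_t\rangle$. Let $q_t(a)=1/(K+\gamma_t\hat\Delta_t(a))$ for $a\in A_t\setminus\{\bar a_t\}$, and give the remaining mass to $\bar a_t$.

4. Set $c_t(a)=\min\{\hat\Delta_t(a),h_m\}$ for $a\in A_t$ and $c_t(a)=1$ otherwise. Choose
$$b_t\in\arg\max_{a\in[K]}\{\mu_tI_t(a)-c_t(a)\}.$$

5. Pull $\hat a_t\sim p_t=\frac12q_t+\frac12\delta_{b_t}$ and observe $Y_t$.

6. If the sum of $I_i(\hat a_i)$ over the current phase has reached $J_m$, set $\hat\beta\leftarrow\hat\beta_t$ and $m\leftarrow m+1$.

Up to a constant, $U_t$ bounds the regret of the phase so far. As it grows, the price $\mu_t$ offered for information rises, until even eliminated arms may be worth pulling.

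### 3.3. Regret Analysis of Proposed Algorithm

The first bound holds for any distribution of the gap.

**Theorem 2.** *Under Assumptions 1(a) and 2, Algorithm 1 satisfies*

$$R_T\le CL+C\sum_{m\ge0:\ 4^m\le T/L}\min\Big\{h_mn_m,\ \sqrt{KLn_m},\ \frac{wL}{\lambda^2h_m^2}\Big\},$$

*where $n_m=\min\{T,\ wL/(\phi h_m)^2\}\,F(4h_m)$.*

Under Assumption 1(b), keeping only the first entry of the minimum and summing over $m$ gives

$$
R_T\le C_\alpha\times\begin{cases}L+\Delta_*^{-\alpha}(wL/\phi^2)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2},&\alpha<1,\\ wL\log T/(\phi^2\Delta_*),&\alpha=1,\\ wL/(\phi^2\Delta_*),&\alpha>1.\end{cases} \tag{3}
$$

Since $w\le2s$, this already improves (1) when $T\le d$. The full bound leads to the minimax rate.

**Theorem 3.** *For every $\alpha\ne2$, we have $R_T^*\le C_\alpha wB^*$. For every $\alpha\ge0$, Algorithm 1 has regret at most $C_\alpha wB^*\log T$.*

Thus, for fixed $s$ and $\alpha\neq2$ and under the conditions of Theorem 1, we have $R_T^*\asymp B^*$ uniformly in $d,T,K,\phi,\lambda$ and $\Delta_*$. For $\alpha\le1$, the rate has a closed form, and $s$ may grow.

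**Corollary 1.** *Let $\alpha\in[0,1]$, $s\ge2$, $d\ge\max\{d_0,s^{20}\}$ and $s^3L/\lambda^4\le T\le d$. With $\bar T=T/L$, define*

$$\Psi=L\min\Big\{\frac{\bar T^{\frac{1-\alpha}2}}{\phi^{1+\alpha}},\ \ \frac{K^{\frac12}\bar T^{\frac{2-\alpha}4}}{\phi^{\alpha/2}},\ \ \Big(\frac{\bar T}{\lambda^{1+\alpha}}\Big)^{\frac2{3+\alpha}},\ \ \Big(\frac{K\bar T}{\lambda^{\alpha}}\Big)^{\frac2{4+\alpha}}\Big\}.$$

*Then $c\,\Psi\le R_T^*\le C_{\alpha,\Delta_*}\,w\,\Psi$.*

All four regimes occur. Take $\alpha=1$, with $s$ and $\lambda$ fixed. For two arms and small $\phi$, the rates are as follows.

| Horizon | Order of $R_T^*/L$ |
|---|---|
| $\bar T\le\phi^{-10/3}$ | $\bar T^{2/5}$ |
| $\phi^{-10/3}\le\bar T\le\phi^{-6}$ | $\phi^{-1/2}\bar T^{1/4}$ |
| $\bar T\ge\phi^{-6}$ | $\phi^{-2}$ |

When $\phi=0$, the order is $(K\bar T)^{2/5}$ for $K\le\bar T^{1/4}$ and $\bar T^{1/2}$ for larger $K$.

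**Remark.** Some gaps remain. For growing $s$, the bounds differ by the factor $w$, and by a further factor $s$ when $\alpha>1$ or the horizon is shorter than in Corollary 1. At $\alpha=2$, there is an additional factor $\log T$. The upper bounds hold for all $T$, but the lower bound requires $T\le d$.

### 3.4. Comparisons with Existing Literature

#### 3.4.1. Problem Formulation

Li et al. (2021) assume that every arm is well conditioned, so $\lambda$ is a constant in their setting. They impose the eigenvalue bound for the optimal arm conditionally on an event of probability at least $1/2$, which implies ours up to a factor of two. Their margin condition is required only for $u\gtrsim\sqrt{\log d/T}$, and Theorem 2 uses $F$ only at such scales.

They also assume $P(\langle X_{a,t},v\rangle^2\le u\|v\|_2^2)\le\zeta u$ for all $v$ and $u$. Read literally, this cannot hold for $d\ge2$: averaging over unit vectors in the first two coordinates gives probability at least $\sqrt{2u}/\pi$ for small $u$. Their argument needs it only for $u$ of order $1/K$. We use no form of this condition, and our hard instances need not satisfy it. We also allow the noise law to depend on the chosen feature, and the hard instances have binary rewards.

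Lee et al. (2025) had already removed anti-concentration for $\alpha>0$, under a compatibility condition on the optimal arm. Neither that condition nor our sparse eigenvalue condition implies the other. Both follow from a lower bound on the smallest eigenvalue. The parameter $\lambda^2$ is a sparse version of the explorability constant of Hao et al. (2020, 2022).

#### 3.4.2. Regret Bound Analysis

Chakraborty et al. (2023) and Lee et al. (2025) obtain the same power of $s$ as in (1). The latter bound also has the factor $\phi^{-2-2\alpha}$. It uses a forced sampling stage, tuned to $\alpha$, $\Delta_*$ and $\phi$, whose length scales as $s^{2+2/\alpha}\phi^{-4-4/\alpha}$ times a factor that can reach $K^2$. Bound (3) has no such term and includes $\alpha=0$.

Under stronger conditions on the features, Ren and Zhou (2024) obtain $\sqrt{sT}$ up to logarithms at $\alpha=0$. At $\alpha=1$, Ariu et al. (2022) obtain $\log d+\log T$ under a minimum signal condition. Liu and Song (2025) obtain $s\log(dT)$ up to a factor $\log s$ in an arm-specific model. These efficient methods concern the first regime with constant $\phi$, where their logarithmic factors can be smaller than ours.

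Without diversity of the optimal arm, Duan et al. (2024) obtain $T^{2/(3+\alpha)}$ for two arms. Theorem 2 lowers this to $T^{2/(4+\alpha)}$, and Corollary 1 shows that their exponent is the correct one for large $K$.

At $\alpha=\phi=0$, we recover the $T^{2/3}$ rate of Hao et al. (2020) and the $\sqrt{KsT}$ rate of Foster and Rakhlin (2020) and Flynn et al. (2025). The lower bound $s^{2/3}T^{2/3}$ of Jang et al. (2022) for large fixed action sets shows that some dependence on $w$ is needed when the features are only bounded.

Several of our tools come from earlier work.

- Step 3 is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Foster et al. (2021) restricted it to candidate arms and tuned it by the frequency of disagreement.
- Proposition 1 below is a standard exponential-weights argument; see Gerchinovitz (2013) and Zhang (2022).
- The weights $\nu_t$ come from fractional covering (Plotkin et al., 1995). Al-Marjani et al. (2023) use a related idea for exploration.
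- Trading information against regret is the principle of information-directed sampling; see Hao et al. (2022).
- Screening greedy policies by their design matrices, as in Appendix C, resembles the method of Tirinzoni et al. (2022).

The new algorithmic element is the price $\mu_t$, together with the analysis showing that it attains all three terms of $B(h)$ at once.

### 3.5. Proof Sketch for the Main Results

#### 3.5.1. Proof Sketch for Theorem 1

We hide a signal of Euclidean size about $h$ in one of $M$ groups of coordinates. In easy rounds, the optimal arm measures all groups weakly and the other arms measure them at constant cost. In hard rounds, each risky arm measures one group at cost about $h$. A policy with small regret in the absence of a signal gathers little information about most groups. It then misses a signal placed in such a group.

The construction combines the low-gap rounds of Li et al. (2021), the costly informative arms of Hao et al. (2020), and disjoint disagreement regions as in Foster et al. (2021). The main step shows that, below an information level of order $s\log d$, the posterior mean of the signal remains negligible and the signal cannot be detected. This is an adaptive-sampling analogue of the "nothing" side of the phenomenon studied by Reeves et al. (2019).

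#### 3.5.2. Proof Sketch for Theorem 2

We first control prediction error along the observed features. Let

$$e_t=\sum_a\sum_\beta p_t(a)\omega_t(\beta)\langle X_{a,t},\beta-\beta_*\rangle^2 .$$

**Proposition 1.** *For any policy, with probability at least $1-3/T$,*

$$\sum_{t\le T}e_t\le16H\qquad\text{and}\qquad\sum_{i\le t}\langle x_i,\hat\beta_t-\beta_*\rangle^2\le8H\quad\text{for all }t\le T.$$

Reaching the target $J_m$ converts the second bound into Euclidean accuracy. We then compare $b_t$ with three arms. Comparison with $\bar a_t$ bounds the cost of exploration. Comparison with $a_t^*$ bounds the length of the phase. Comparison with the most informative arm bounds the price.

**Proposition 2.** *With probability at least $1-12/T$, every phase $m$ of Algorithm 1, including an unfinished last phase, has the following properties. If $N$ and $U$ are the last values of $N_t$ and $U_t$ in the phase, then*

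(i) $\sum_{t\in\text{phase }m}\sum_ap_t(a)\Delta_t(a)\le146\,U$;

(ii) $N\le C(L+n_m)$;

(iii) $U\le CwL/(\lambda h_m)^2$.

Theorem 2 follows by summing over phases.

## Appendix A. Proof of Theorem 1

Fix an integer $1\le k<s$, with $k=1$ if $\alpha>1$, and fix $0<h\le k^{-1/2}$. Let $n'$ and $B'$ denote $n(h)$ and $B(h)$ with $L$ replaced by $L'=k\log d$. We prove

$$R_T^*\ge c_\alpha B', \tag{4}$$

with $c_\alpha=c\,64^{-\alpha}$. Since $B'\ge(L'/L)B(h)$ and $L\le2s\log d$, the choices $k=s-1$ and $k=1$ give the two claims. The constant $d_0$ is increased below as needed.

### A.1. The instances

Set

$$M=\Big\lceil\frac{B'h}{L'}\Big\rceil,\qquad d'=\lfloor d^{1/4}\rfloor,\qquad K'=\min\{K-1,M\},$$

$$\theta=\frac h{8\sqrt k},\qquad r=\Big\lfloor\frac{\sqrt k}4\Big\rfloor+\frac12,\qquad p=\frac12\min\Big\{1,\Big(\frac h{64\Delta_*}\Big)^\alpha\Big\}.$$

Then $k\theta\le1/8$ and $\sqrt k/8\le r\le3\sqrt k/4$. Moreover,

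$$B'h/L'\le\min\{Th^2,\ 1/(\lambda^2h)\}\le\min\{T,\ (T/\lambda^4)^{1/3}\}\le d^{2/3}.$$

Hence $Mkd'\le d-1$. Reserve the first coordinate as an intercept. Among the others, choose $M$ disjoint groups, each made of $k$ blocks of size $d'$.

The parameter is $\beta_*=(1/2,\eta)$. Under the *null*, $\eta=0$. Under the *prior for group $g$*, one coordinate is drawn uniformly and independently from each block of group $g$. The vector $\eta$ equals $\theta$ on these $k$ coordinates and is zero elsewhere.

Rewards take values $\pm1$ with mean $\langle x_t,\beta_*\rangle\in[-5/8,5/8]$. The noise condition holds by Hoeffding's lemma.

The feature law is the same for all parameters. In each round, draw $Z_t$ uniformly from $\{\pm1\}^{d-1}$, and independently choose the type of the round.

- *Easy round, with probability $1-p$.* Arm 1 is $(1,2\phi Z_t)$, and every other arm is $(-1,2\lambda Z_t)$.
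- *Hard round, with probability $p$.* Arm 1 is $0$. A uniformly random set of $K'$ groups is offered. Each offered group $g$ has a *risky arm* $(-2\theta r,Z_t^{g})$, where $Z_t^g$ agrees with $Z_t$ on group $g$ and vanishes elsewhere. Any remaining arms are $(-1,0)$.

**Lemma 1.** *All these instances satisfy Assumptions 1–2.*

*Proof.* Assumptions 1(a) and 2(a) are immediate.

Given the round type and the offered groups, $\langle X_{a,t},v\rangle$ for a unit vector $v$ is a constant in $[-1,1]$ plus a Rademacher sum of variance at most one. For $u\ge2$, its tail is at most $2e^{-(u-1)^2/2}\le2e^{-u^2/8}$. For $u<2$, the last bound exceeds one. This gives Assumption 2(b).

In an easy round, arm 1 is optimal with gap at least $3/4$. Easy rounds therefore contribute at least $\frac12\operatorname{diag}(1,4\phi^2I)\succeq\phi^2I$ to the second moment of the optimal arm. The same calculation for arm 2 gives $\lambda^2I$. This proves Assumption 2(c).

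In a hard round, the gap is at least $\theta\min\{r,|S-r|\}$, where $S=\langle Z_t,\eta\rangle/\theta$ is a sum of $k$ independent signs. Under the null, the gap is $\theta r$, so the same bound holds with any such $S$. We claim that

$$P(\min\{r,|S-r|\}\le y)\le8y/\sqrt k.$$

This is trivial for $y\ge\sqrt k/8$. The probability is zero for $y<1/2$, since $r$ is a half-integer. In the remaining case, $y<r$, and $[r-y,r+y]$ contains at most $y+1\le3y$ possible values of $S$. Each has probability at most $k^{-1/2}$, which proves the claim.

For $u\le1/2$, it follows that $F(u)\le p\min\{1,64u/h\}$. If $\alpha\le1$, this is at most $p(64u/h)^\alpha$. If $k=1$, the gap is at least $h/16$, so $F(u)\le p(64u/h)^\alpha$ for every $\alpha$. The choice of $p$ gives Assumption 1(b) for $u\le1/2$, and that assumption is trivial for larger $u$. ∎

### A.2. Indistinguishability below the information budget

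Fix a policy. Write $P_0$ for the null law and $P_g$ for the joint law of $\eta$ and the history under the prior for group $g$. On group $g$, the chosen feature $x_t$ equals $\kappa_t^gZ_t$ for some $\kappa_t^g\in\{0,2\phi,2\lambda,1\}$. Define

$$V_t^g=\sum_{i\le t}(\kappa_i^g)^2,\qquad V=\frac{\log d'}{8\theta^2},\qquad\tau=\min\Big\{T,\Big\lfloor\frac V{32\phi^2}\Big\rfloor\Big\}.$$

For $d\ge d_0$, we have $V\ge L'/h^2\ge8$. Thus $V/(32\phi^2)\ge1$ and $p\tau\ge c_\alpha n'$.

Fix $g$, and let $\sigma=\tau\wedge\inf\{t:V_t^g\ge V\}$. Then $V_\sigma^g\le V+1\le2V$. Let $\bar\eta_t=\mathbb E_g[\eta\mid\mathcal H_{t\wedge\sigma}]$.

**Lemma 2.** *For every $t\le\tau$, we have $\mathbb E_g\|\bar\eta_t\|_2^2\le k\theta^2(d')^{-1/4}$. The restrictions of $P_g$ and $P_0$ to $\mathcal H_\sigma$ are within total variation distance $1/4$.*

*Proof.* For laws on $\{\pm1\}$ with means $z+\delta$ and $z$, where $|z|\le5/8$,

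$$\mathrm{KL}\le\chi^2=\delta^2/(1-z^2)\le2\delta^2. \tag{5}$$

Fix one block of group $g$, and condition on $\eta$ outside that block. Let $Q$ be the law of the stopped history when $\eta$ is set to zero on the block. Let $D_j$ be the likelihood ratio with respect to $Q$ when position $j$ of the block equals $\theta$.

The feature law and the policy cancel in this ratio. By (5), round $t$ multiplies its conditional second moment by at most $\exp(2\theta^2(\kappa_t^g)^2)$. The squared likelihood ratio process times $\exp(-2\theta^2V_t^g)$ is therefore a $Q$-supermartingale, and

$$\mathbb E_QD_j^2\le e^{4\theta^2V}=\sqrt{d'}.$$

The posterior probability of position $j$ is $\pi_j=D_j/\sum_lD_l$. The mixture over positions has density $\sum_lD_l/d'$ with respect to $Q$. Consequently,

$$\mathbb E\sum_j\pi_j^2\le\mathbb E\max_j\pi_j=\frac{\mathbb E_Q\max_jD_j}{d'}\le\frac{(\sum_j\mathbb E_QD_j^2)^{1/2}}{d'}\le(d')^{-1/4}.$$

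Jensen's inequality removes the conditioning on the other blocks. Summing over the $k$ blocks proves the first claim for $t=\tau$. It follows for smaller $t$ because $\bar\eta_t$ is a martingale.

Given $\mathcal H_{t-1}$, the pair $(\mathcal D_t,\hat a_t)$ is independent of $\eta$. For $t\le\sigma$, the conditional means of $Y_t$ under $P_g$ and $P_0$ therefore differ by $\kappa_t^g\langle Z_t,\bar\eta_{t-1}\rangle$. The rewards are binary, so the chain rule and (5) give

$$\mathrm{KL}\big(P_g|_{\mathcal H_\sigma}\,\|\,P_0|_{\mathcal H_\sigma}\big)\le2\,\mathbb E_g\sum_{t\le\sigma}(\kappa_t^g)^2\langle Z_t,\bar\eta_{t-1}\rangle^2 .$$

By Hoeffding's inequality, $\langle Z_t,\bar\eta_{t-1}\rangle^2\le6\log d\,\|\bar\eta_{t-1}\|_2^2$ except with probability $2d^{-3}$. The left side never exceeds $1/64$. Using $\tau\le d$ and Doob's $L^2$ inequality, the divergence is at most

$$24V\log d\ \mathbb E_g\max_{t\le\tau}\|\bar\eta_t\|_2^2+d^{-2}\le12k(\log d)^2(d')^{-1/4}+d^{-2}.$$

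Since $k\le d^{1/20}$ and $(d')^{1/4}\asymp d^{1/16}$, this is at most $1/8$ for $d\ge d_0$. Pinsker's inequality completes the proof. ∎

### A.3. Completion of the proof

Let $R_0$ be the regret under the null. If $R_0>B'/544$, the policy already has the regret claimed in (4). Assume otherwise.

Under the null, a suboptimal pull in an easy round costs $1$ and adds $4\lambda^2$ to every $V^g$. A risky pull costs $\theta r\ge h/64$ and adds $1$ to a single $V^g$. Every other pull adds at most $4\phi^2$ to each $V^g$. Hence

$$\frac1M\sum_g\mathbb E_0V_\tau^g\le4\phi^2\tau+4\lambda^2R_0+\frac{64R_0}{hM}\le\frac V8+\frac{68V}{544}=\frac V4,$$

because both $\lambda^2B'$ and $B'/(hM)$ are at most $L'/h^2\le V$.

The event $\{V_\tau^g<V\}$ belongs to $\mathcal H_\sigma$. Markov's inequality and Lemma 2 give

$$\frac1M\sum_gP_g(V_\tau^g<V)\ge\frac34-\frac14=\frac12. \tag{6}$$

Let $O_t$ be the event that round $t$ is hard and offers group $g$. It has probability $q=pK'/M$ and is independent of $(\eta,Z_t,\mathcal H_{t-1})$. On $O_t$, the best mean reward is $\theta(S-r)_+$.

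Since $\mathbb ES^4\le3k^2$, the Paley–Zygmund inequality and symmetry give $P(S>\sqrt{2k/3})\ge1/54$. As $r\le3\sqrt k/4$, we obtain $\mathbb E(S-r)_+\ge c_1\sqrt k$ with $c_1=10^{-3}$.

All intercepts in a hard round are nonpositive. On $O_t\cap\{t\le\sigma\}$, the posterior mean reward of the chosen arm is thus at most $|\langle Z_t,\bar\eta_{t-1}\rangle|$. The event $\{t\le\sigma\}$ belongs to $\mathcal H_{t-1}$ and, for $t\le\tau$, contains $\{V_\tau^g<V\}$. Lemma 2 now gives

$$\mathbb E_g\Delta_t(\hat a_t)\ge q\theta\sqrt k\,\big(c_1P_g(V_\tau^g<V)-(d')^{-1/8}\big)\qquad(t\le\tau).$$

Sum over $t$, average over $g$ and use (6). For $d\ge d_0$, some instance has regret at least

$$c\,q\tau h\ge c_\alpha\,hn'K'/M.$$

If $M\le K-1$, then $hn'K'/M=hn'\ge B'$. Otherwise $M\ge2$, so $M\le2B'h/L'$ and $K'\ge K/2$. In that case,

$$hn'K'/M\ge KL'n'/(4B')\ge B'/4.$$

This proves (4). ∎

## Appendix B. Proof of Theorem 2

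### B.1. Proof of Proposition 1

Put $z_t(\beta)=\langle x_t,\beta-\beta_*\rangle\in[-2,2]$ and

$$\ell_t(\beta)=(Y_t-\langle x_t,\beta\rangle)^2-\epsilon_t^2=z_t(\beta)^2-2z_t(\beta)\epsilon_t.$$

Conditionally on everything preceding the reward,

$$\mathbb Ee^{-\ell_t/4}\le e^{-z_t^2/8},\qquad\mathbb Ee^{\ell_t/4}\le e^{3z_t^2/8}. \tag{7}$$

Apply Ville's maximal inequality to the corresponding supermartingales, and recall that $|z_t(\beta^\circ)|\le T^{-2}$. With probability at least $1-2/T$, for all $t\le T$ and $\beta\in\mathcal N$,

$$\frac18\sum_{i\le t}z_i(\beta)^2\le\frac14\sum_{i\le t}\ell_i(\beta)+\log(|\mathcal N|T),\qquad\frac14\sum_{i\le t}\ell_i(\beta^\circ)\le2\log T.$$

The loss of $\hat\beta_t$ is at most that of $\beta^\circ$, which proves the second claim.

Next let $W_t=\sum_\beta\omega_t(\beta)e^{-\ell_t(\beta)/4}$. By (7) and the inequality $e^{-y}\le1-y/2$ on $[0,1]$,

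$$\mathbb E[W_t\mid\mathcal H_{t-1},\mathcal D_t]\le1-e_t/16\le e^{-e_t/16}.$$

Thus $\prod_tW_te^{e_t/16}\le T$ with probability at least $1-1/T$. On the preceding event, telescoping gives

$$\prod_tW_t=\frac1{|\mathcal N|}\sum_\beta e^{-\sum_t\ell_t(\beta)/4}\ge\frac1{|\mathcal N|T^2}.$$

Together these give $\sum_te_t\le16H$. ∎

The same proof applies to any subset of $\mathcal N$ that contains $\beta^\circ$.

### B.2. Proof of Proposition 2

**Step 1: the good event.** If $Z_t\in[0,1]$ is adapted and has conditional mean $\bar Z_t$, convexity gives the conditional bounds

$$\mathbb Ee^{Z_t}\le e^{2\bar Z_t},\qquad\mathbb Ee^{-Z_t}\le e^{-\bar Z_t/2}. \tag{8}$$

Since $H/4\ge3\log T$, Markov's inequality and a union bound show that, with probability at least $1-2/T$, every interval of rounds satisfies

$$\tfrac12\sum\bar Z_t-H/4\le\sum Z_t\le2\sum\bar Z_t+H/4. \tag{9}$$

We apply (9) to $I_t(\hat a_t)$, conditioning on $(\mathcal H_{t-1},\mathcal D_t)$. We also apply it to $I_t(a_t^*)$, $\max_aI_t(a)$ and $\mathbf 1\{|A_t|\ge2\}$, conditioning on $\mathcal H_{t-1}$.

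The vector $\hat\beta$ used in round $t$ is $\mathcal H_{t-1}$-measurable. By (2), with probability at least $1-1/T$,

$$\max_a|\langle X_{a,t},\hat\beta-\beta_*\rangle|\le\sqrt w\,\|\hat\beta-\beta_*\|_2\quad\text{in every round.} \tag{10}$$

We work on the intersection of these events with that of Proposition 1. It has probability at least $1-12/T$.

**Step 2: the candidate sets.** Telescoping gives

$$\sum_{i\le t}I_i(\hat a_i)=-\log\Big(\frac1{|\mathcal V|}\sum_{v\in\mathcal V}e^{-\sum_{i\le t}\psi(x_i,v)}\Big).$$

If phase $m$ is completed at time $t$, then $\sum_{i\le t}\psi(x_i,v)\ge J_m-H$ for every $v\in\mathcal V$. By the net property, every $v\in\mathbb S$ satisfies

$$\sum_{i\le t}\langle x_i,v\rangle^2\ge\tfrac w2(J_m-H)-1\ge wJ_m/4.$$

Proposition 1 now gives $\|\hat\beta_t-\beta_*\|_2^2\le32H/(wJ_m)=h_{m+1}^2/w$.

By (10), all prediction errors of $\hat\beta$ in phase $m\ge1$ are at most $h_m$. This also holds in phase 0, because $\|\beta_*\|_1\le1$. Hence, in phase $m$,

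$$a_t^*\in A_t,\qquad\Delta_t(a)\le4h_m\quad(a\in A_t). \tag{11}$$

The conditional probability of an ambiguous round has the same value $P_m$ throughout phase $m$. Applying (2) to a fresh round gives $P_m\le F(4h_m)+T^{-2}$. For $m=0$, this holds because $F(4)=1$.

**Step 3: one round.** Let $\xi_t=K/(2\gamma_t)+\gamma_te_t$ and $\zeta_t=\min\{\xi_t,h_m\}\mathbf 1\{|A_t|\ge2\}$. We claim that

$$c_t(a_t^*)\le4\zeta_t,\qquad\sum_aq_t(a)c_t(a)\le2\zeta_t,\qquad\Delta_t(a)\le4c_t(a)+4\zeta_t\quad(a\in[K]). \tag{12}$$

For $a\notin A_t$, the last inequality follows from $\Delta_t(a)\le2$. If $|A_t|=1$, the rest follows from (11).

Suppose the round is ambiguous, and put $r(a)=|\langle X_{a,t},\bar\beta_t-\beta_*\rangle|$. Every $a\in A_t$, including $\bar a_t$, has $p_t(a)\ge1/(2(K+\gamma_t\hat\Delta_t(a)))$. Jensen's inequality gives $p_t(a)r(a)^2\le e_t$, so

$$r(a)\le\sqrt{2e_t(K+\gamma_t\hat\Delta_t(a))}\le\hat\Delta_t(a)/2+\xi_t.$$

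Since $\hat\Delta_t(a_t^*)\le r(a_t^*)+r(\bar a_t)$, we obtain $\hat\Delta_t(a_t^*)\le4\xi_t$. Also, for $a\in A_t$,

$$\Delta_t(a)\le\hat\Delta_t(a)-\hat\Delta_t(a_t^*)+r(a)+r(a_t^*)\le\tfrac32\hat\Delta_t(a)+2\xi_t.$$

Finally, $\sum_aq_t(a)\hat\Delta_t(a)\le K/\gamma_t\le2\xi_t$. These three bounds, together with $c_t\le h_m$ on $A_t$ and (11), prove (12).

**Step 4: proof of (i).** From now on, sums run within phase $m$. The value of $N_t$ increases by one in each ambiguous round, and $\gamma_t$ is nondecreasing. Therefore

$$\sum_{i\le t}\zeta_i\le\min\{h_mN_t,\ \sqrt{KHN_t}+16H\gamma_t\}\le17U_t. \tag{13}$$

The stopping rule gives $\sum_tI_t(\hat a_t)\le J_m+1$. Since $p_t(b_t)\ge1/2$, inequality (9) yields

$$\sum_tI_t(b_t)\le4(J_m+1)+H\le5J_m. \tag{14}$$

The definition of $b_t$ and the identity $c_t(\bar a_t)=0$ imply

$$c_t(b_t)\le\mu_tI_t(b_t),\qquad I_t(a)\le I_t(b_t)+c_t(a)/\mu_t\quad(a\in[K]). \tag{15}$$

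By (12)–(15) and $\mu_t\le U/J_m$,

$$\sum_t\sum_ap_t(a)\Delta_t(a)\le\sum_t\big(8\zeta_t+2\mu_tI_t(b_t)\big)\le136U+10U.$$

**Step 5: proof of (ii).** Use the subscript $(j)$ for the $j$th round of the phase. By (9),

$$\tfrac12(H+jP_m)\le N_{(j)}\le2(H+jP_m). \tag{16}$$

It therefore suffices to show that the phase lasts at most $CwL/(\phi h_m)^2$ rounds. This is trivial if $\phi^2<L/T$, so suppose $\phi^2\ge L/T$.

For $v\in\mathbb S$, we have $\langle X_{a,t},v\rangle^2\le2s$. Thus (2) gives

$$\mathbb E\psi(X_{a_t^*,t},v)\ge(\phi^2-2sT^{-2})/w\ge\phi^2/(2w). \tag{17}$$

The inequalities $-\log y\ge1-y$ and $1-e^{-\psi}\ge\psi/2$ give $I_t(a)\ge\frac12\sum_v\nu_t(v)\psi(X_{a,t},v)$. Hence $\mathbb E[I_t(a_t^*)\mid\mathcal H_{t-1}]\ge\phi^2/(4w)$.

Suppose the phase has at least $2j$ rounds. By (16), $N_{(2j)}\le8N_{(j)}$, and so $U_{(2j)}\le8U_{(j)}$. Sum the second inequality of (15), with $a=a_t^*$, over rounds $j+1,\dots,2j$. Using (9) and (12)–(14), we get

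$$\frac{j\phi^2}{8w}-\frac H4\le5J_m+\frac{J_m}{U_{(j)}}\cdot68U_{(2j)}\le549J_m.$$

Thus $j\le4400\,wJ_m/\phi^2$, as required.

**Step 6: proof of (iii).** If $\lambda^2<L/T$, the claim follows from $U\le H+T$. Otherwise, the argument for (17), applied to the rule $\pi$, gives $\mathbb E[\max_aI_t(a)\mid\mathcal H_{t-1}]\ge\lambda^2/(4w)$.

Let $U^\dagger=16wJ_m/\lambda^2$. The rounds of the phase with $U_t\ge U^\dagger$ form an interval, say of length $j$. On this interval, $c_t(a)/\mu_t\le\lambda^2/(16w)$ for all $a$. By (9), (14) and (15),

$$\frac{j\lambda^2}{8w}-\frac H4\le5J_m+\frac{j\lambda^2}{16w},$$

so $j\le6U^\dagger$. The quantity $U_t$ starts below $U^\dagger$ and increases by at most one per round. Therefore $U\le7U^\dagger$. ∎

### B.3. Completion of the proof

We may assume $T\ge L$, since $R_T\le2T$. The failure event of Proposition 2 contributes at most $24$ to the regret. Phase $m\ge1$ is entered only if $J_{m-1}\le T$, which implies $4^m\le T/L$.

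The map $y\mapsto\min\{h_my,\sqrt{KHy}\}$ is increasing and subadditive. Parts (ii) and (iii) of Proposition 2 therefore give

$$U\le Ch_mL+C\min\Big\{h_mn_m,\sqrt{KLn_m},\frac{wL}{\lambda^2h_m^2}\Big\}.$$

Apply part (i) and sum over $m$, using $\sum_mh_m\le2$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

### C.1. Two auxiliary bounds

**Lemma 3.** *We always have $R_T^*\le C\sqrt{KLT}$. If $\alpha=1$, we also have $R_T^*\le CwL/(\phi^2\Delta_*)$.*

*Proof.* The first claim is the bound of Foster and Rakhlin (2020) in the present setting. It is trivial for $T<L$. Otherwise, keep Algorithm 1 in phase 0 and replace $b_t$ by $\bar a_t$. Proposition 1, (12) and (13) bound the regret by $136\sqrt{KH(H+T)}+6$.

For the second claim, suppose $\phi>0$ and let $t_0=\lceil32wH/\phi^2\rceil$. We may assume $T\ge t_0/\Delta_*$, since otherwise the bound $2T$ suffices. In particular, (17) holds and $\phi\ge20/T$.

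Let $a_\beta$ denote the greedy arm for $\beta$, and let $G(\beta,v)=\mathbb E\psi(X_{a_\beta,t},v)$. Play arbitrarily for $t_0$ rounds, and compute the empirical version $\hat G$ of $G$ from the observed features. By (8) and a union bound, with probability at least $1-2/T$,

$$\frac G2-\frac{\phi^2}{32w}\le\hat G\le2G+\frac{\phi^2}{32w}\quad\text{on }\mathcal N\times\mathcal V.$$

Condition on the first $t_0$ rounds and suppose this event holds. Define

$$\mathcal N'=\Big\{\beta\in\mathcal N:\ \min_{v\in\mathcal V}\hat G(\beta,v)\ge3\phi^2/(32w)\Big\}.$$

The margin condition gives $P(a_{\beta^\circ}\ne a_t^*)\le2/(T^2\Delta_*)\le\phi^2/(4w)$. By (17), $G(\beta^\circ,v)\ge\phi^2/(4w)$, so $\beta^\circ\in\mathcal N'$.

Conversely, every $\beta\in\mathcal N'$ has $G(\beta,v)\ge\phi^2/(32w)$ on $\mathcal V$. By the net property,

$$\big(\mathbb E\langle X_{a_\beta,t},v\rangle^2\big)^{1/2}\ge\phi/\sqrt{32}-1/T\ge\phi/8\qquad(v\in\mathbb S).$$

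After time $t_0$, restart the weights $\omega_t$ on $\mathcal N'$, playing arbitrarily if this set is empty. In each round, draw $\beta\sim\omega_t$ and pull $a_\beta$. The last display gives

$$\mathbb E[e_t\mid\mathcal H_{t-1}]\ge\frac{\phi^2}{64}\sum_\beta\omega_t(\beta)\|\beta-\beta_*\|_2^2.$$

Put $y=\sqrt w\|\beta-\beta_*\|_2$. By (2), the expected one-round regret of $a_\beta$ is at most

$$2yF(2y)+2T^{-2}\le4y^2/\Delta_*+2T^{-2}.$$

Proposition 1 and $e_t\le4$ give $\mathbb E\sum_{t>t_0}e_t\le16H+12$. The total regret is therefore at most $2t_0+256w(16H+12)/(\phi^2\Delta_*)+5$. ∎

### C.2. Proof of Theorem 3

We have $B^*\ge B(1)\ge\min\{T,L\}$. We may thus assume $T\ge L$ and absorb the term $CL$ in Theorem 2. By the margin condition, the $m$th summand there is at most $4^\alpha wB(h_m)$. There are at most $C\log T$ summands, which proves the claim about Algorithm 1.

The function $B$ is a minimum of monomials in $h$, with exponents in

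$$\{1,\ -1,\ -2,\ 0,\ 1+\alpha,\ \alpha-1,\ \alpha/2,\ \alpha/2-1\}.$$

Write $B=\min\{B_0,B_1\}$, where $B_0$ is the minimum of the constant monomials and $B_1$ is the minimum of the others. Then $B^*=\min\{B_0,\sup_{h\le1}B_1(h)\}$.

The function $\log B_1$ is concave and piecewise linear in $\log h$, and its slopes are bounded away from zero in terms of $\alpha$. Hence $B_1(2^{-m})$ decays geometrically on both sides of its maximum. Theorem 2 gives

$$R_T^*\le C_\alpha w\sup_{h\le1}B_1(h).$$

If $\alpha\ne2$, the only constant monomials are $\sqrt{KLT}$ and, when $\alpha=1$, $L/(\phi^2\Delta_*)$. Lemma 3 therefore gives $R_T^*\le CwB_0$. Taking the smaller of the two bounds completes the proof. ∎

### C.3. Proof of Corollary 1

Let $\tilde B$ be $B$ with $\min\{1,(h/\Delta_*)^\alpha\}$ replaced by $h^\alpha$. On $(0,1]$, we have $\tilde B\le B\le\Delta_*^{-\alpha}\tilde B$.

Put $f(h)=\min\{Th^{1+\alpha},\sqrt{KLTh^\alpha}\}$ and $h_\phi=\sqrt{L/T}/\phi$. Let $h_\lambda$ be the unique solution of $f(h)=L/(\lambda h)^2$. The assumption $T\ge s^3L/\lambda^4$ gives $f(s^{-1/2})\ge sL/\lambda^2$, so $h_\lambda\le s^{-1/2}$.

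For $h\le h_\phi$, we have $\tilde B(h)=\min\{f(h),L/(\lambda h)^2\}$, and $f$ is nondecreasing. For $h\ge h_\phi$, the function $\tilde B$ is nonincreasing because $\alpha\le1$. Its maximum is therefore attained at $\min\{h_\phi,h_\lambda\}\le s^{-1/2}$ and equals $\min\{f(h_\phi),f(h_\lambda)\}$.

Substituting $h_\phi$ gives the first two terms of $\Psi$. Equating each monomial of $f$ with $L/(\lambda h)^2$ gives the last two. Theorems 1 and 3 now give the result. ∎
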